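# CYCLIC MONOTONICITY AND THE PRICE OF RISK AVERSION IN STOCHASTIC VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study risk-averse formulations of nonlinear stochastic variational inequality problems on a compact convex set. The random mapping is bounded, continuous and $m$-cyclically monotone with $m\ge 3$, and it is accessed through its values. The risk of the dual gap at a computed point is compared with the least possible risk of the primal gap. For the conditional value-at-risk at level $\alpha$, we give a Monte Carlo method that attains the ratio $2(1-\alpha)^{-1/(m-2)}$, up to any additive error, with a number of evaluations independent of the dimension. For the $L^p$ norm, a similar method attains the ratio $4$ when $1\le p\le m-2$. Both results are sharp for randomized methods that use polynomially many evaluations: the first ratio is optimal up to a factor $O(m^2)$, and no finite ratio is attainable when $p>m-2$. In this sense, cyclic monotonicity of order $m$ controls exactly $m-2$ moments of the loss. We also show that no finite ratio is attainable if either gap is compared with itself. A nonlinear migration model illustrates the results.

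*Mathematics subject classification (2020):* 90C33, 90C15, 47H05, 90C60.

*Keywords and phrases:* Stochastic variational inequality, conditional value-at-risk, gap function, cyclic monotonicity, Monte Carlo method, oracle complexity.

## 1. Introduction

Let $S\subset\mathbb R^n$ be a nonempty compact convex set, $(\Omega,\mathscr F,P)$ a probability space, and $f:S\times\Omega\to\mathbb R^n$ a mapping. The stochastic variational inequality problem (for short, SVIP) asks for a point $x\in S$, chosen before $\omega$ is observed, such that
$$\langle f(x,\omega),y-x\rangle\ge0,\qquad\forall y\in S.\tag{1}$$
Different scenarios usually have different solutions, so one has to measure the violation of (1) and keep it small. Two classical measures are the regularized gap function [10] and the dual gap function,
$$g_a(x,\omega)=\max_{y\in S}\Big\{\langle f(x,\omega),x-y\rangle-\frac a2\|x-y\|^2\Big\},\qquad G(x,\omega)=\max_{y\in S}\langle f(y,\omega),x-y\rangle .$$
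We call $g=g_0$ the primal gap. For a continuous monotone mapping, $0\le G\le g$, and both functions vanish exactly at the solutions of (1).

In 1999, Gürkan, Özge and Robinson [11] studied the expected value (EV) formulation, in which $f$ is replaced by its mean. In 2005, Chen and Fukushima [5] introduced expected residual minimization (ERM), which Luo and Lin [14] applied to $g_a$. To protect against rare large violations, Chen and Lin [6] replaced the expectation by the conditional value-at-risk [20],
$$\mathrm{CVaR}_\alpha(X)=\min_{u\in\mathbb R}\big\{u+(1-\alpha)^{-1}E[X-u]_+\big\},\qquad 0\le\alpha<1.\tag{2}$$
Ma and Huang [15] then proposed the problem
$$\min_{x\in S}\ \mathrm{CVaR}_\alpha\big(g_a(x,\cdot)\big).\tag{3}$$
They showed that it is convex when $f(x,\omega)=M(\omega)x+Q(\omega)$ and $M(\omega)+M(\omega)^T\succeq aI$.

The tractable cases of such formulations that we know of rely on explicit structure. The convexity results in [1, 6, 7, 15] and the robust counterparts in [21] concern affine mappings. Juditsky and Nemirovski [12] obtain convex reformulations for monotone mappings supplied with a conic representation. If $f=\nabla_x\psi$ with $\psi$ convex, then $\psi-\min_S\psi$ is a convex loss between $G$ and $g$, and its CVaR can be minimized directly. The CVaR-based variational inequalities of [8] are a different model, in which CVaR is applied to the components of $f$.

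This leaves a basic question. When $f$ is neither affine nor a gradient, how much of the protection promised by (3) can actually be computed?

We answer it along the classical scale that leads from monotone mappings to gradients. A mapping $F:S\to\mathbb R^n$ is *$m$-cyclically monotone* if
$$\sum_{l=0}^{m-1}\langle F(x^l),x^{l+1}-x^l\rangle\le0\qquad\text{whenever }x^0,\dots,x^{m-1}\in S,\ x^m=x^0.\tag{4}$$
The case $m=2$ is monotonicity. Rockafellar [19] proved that (4) holds for all $m$ exactly when $F$ is a selection of a convex subdifferential. Asplund [2] showed that a linear mapping on $\mathbb R^n$ satisfies (4) exactly when its numerical range lies in the sector $|\arg\zeta|\le\pi/m$. A nonlinear class of examples is given in Section 5. Our standing assumption is the following.

**(A$_m$)** The integer $m$ is at least $3$, $\operatorname{diam}S\le D$ and $\|f\|\le L$, where $D,L>0$. The mapping $f$ is measurable in $\omega$, and is continuous and $m$-cyclically monotone in $x$.

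Let $\mathcal R$ be either $\mathrm{CVaR}_\alpha$ or the norm $\|\cdot\|_p$ of $L^p(\Omega)$, $p\ge1$. We call a ratio $c$ *attainable* if there is a randomized method with the following property. Given $S,D,L$ and $\varepsilon>0$, and any instance satisfying (A$_m$), it samples scenarios, evaluates $f$ at a number of points of $S$ that is polynomial in $n$ and $LD/\varepsilon$, and returns $\hat x\in S$ with
$$\mathbb E\,\mathcal R\big(G(\hat x,\cdot)\big)\le c\,\min_{z\in S}\mathcal R\big(g(z,\cdot)\big)+\varepsilon .\tag{5}$$
Here $\mathbb E$ refers to the randomness of the method, and the polynomial may depend on $m$ and $\mathcal R$. Let $c_m(\mathcal R)$ be the infimum of the attainable ratios. We prove that
$$\frac{(1-\alpha)^{-1/(m-2)}}{10^4m^2}\ \le\ c_m(\mathrm{CVaR}_\alpha)\ \le\ 2(1-\alpha)^{-1/(m-2)}\tag{6}$$
and
$$c_m(\|\cdot\|_p)\le4\quad\text{if }1\le p\le m-2,\qquad c_m(\|\cdot\|_p)=\infty\quad\text{if }p>m-2 .\tag{7}$$
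Thus risk aversion has a computational price that is absent for gradients, and the order of cyclic monotonicity determines its exponent. For $m=3$, the risk-neutral EV solution is already optimal up to an absolute constant at every confidence level. For $m\ge4$, a reweighting of the scenarios does much better.

Two different gaps appear in (5). This is necessary: with $G$ on both sides, or with $g$ on both sides, no finite ratio is attainable (Proposition 2). It also means that the lower bounds apply to every loss lying between $G$ and $g$. The upper bounds hold with a smaller benchmark than the one in (5). In particular, they hold with the optimal value of (3) whenever $f-aI$ is $m$-cyclically monotone.

The paper proceeds as follows. Section 2 proves the two inequalities on which the methods rest. Section 3 presents the methods and their guarantees, and Section 4 proves the lower bounds. Section 5 treats a migration equilibrium problem. Throughout, we write
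$$k=m-2,\qquad \beta=(1-\alpha)^{-1}.$$

## 2. Properties of the loss functions

We omit $\omega$ when it is fixed. We shall use the following standard properties of CVaR [20]. It is monotone and sublinear, and it commutes with the addition of constants. If $X\ge0$ is bounded, then $E[X]\le \mathrm{CVaR}_\alpha(X)\le\beta E[X]$, and the minimum in (2) is attained in $[0,\sup X]$.

Define
$$G_m(z)=\max\Big\{\sum_{l=1}^{m-1}\langle f(y_l),y_{l-1}-y_l\rangle:\ y_0=z,\ \ y_1,\dots,y_{m-1}\in S\Big\}.\tag{8}$$
This is the Fitzpatrick function of order $m$ of Bartz, Bauschke, Borwein, Reich and Wang [3], evaluated at $(z,0)$. Like $G=G_2$, it is convex.

**LEMMA 1.** *Let $a\ge0$. If $f-aI$ is $m$-cyclically monotone, then $0\le G\le G_m\le g_a$ on $S$. In particular, (A$_m$) implies $G_m\le g\le LD$.*

*Proof.* The choice $y=z$ gives $G(z)\ge0$, and the choice $y_1=\dots=y_{m-1}$ in (8) gives $G\le G_m$. For the identity mapping, the sum in (4) equals $-\frac12\sum_l\|x^{l+1}-x^l\|^2$. Hence (4), applied to $f-aI$ and the cycle $y_{m-1},\dots,y_1,z$, yields
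$$\sum_{l=1}^{m-1}\langle f(y_l),y_{l-1}-y_l\rangle\le\langle f(z),z-y_{m-1}\rangle-\frac a2\|z-y_{m-1}\|^2\le g_a(z).\qquad\square$$

We first record what the EV formulation achieves. Following Brezis and Browder [4], call $F$ *$\sigma$-angle-bounded* if
$$\langle F(y)-F(z),x-y\rangle\le\sigma\langle F(x)-F(z),x-z\rangle,\qquad\forall x,y,z\in S .$$
For $\sigma=1$ this is $3$-cyclic monotonicity.

**PROPOSITION 1.** *Let $f$ be bounded, measurable in $\omega$, and continuous and $\sigma$-angle-bounded in $x$, with $\sigma\ge1$. If $x^e$ solves the variational inequality for $E[f(\cdot,\omega)]$ on $S$, then*
$$\mathrm{CVaR}_\alpha\big(G(x^e,\cdot)\big)\le\frac{\sigma}{1-\alpha}\,\min_{z\in S}\mathrm{CVaR}_\alpha\big(g(z,\cdot)\big).$$

*Proof.* Angle-boundedness can be written as
$$\langle f(y),x-y\rangle\le\langle f(z),z-y\rangle+(\sigma-1)\langle f(z),z-x\rangle+\sigma\langle f(x),x-z\rangle .$$
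Thus $G(x)\le\sigma g(z)+\sigma\langle f(x),x-z\rangle$. At $x=x^e$ the last term has nonpositive mean, so $E[G(x^e,\omega)]\le\sigma E[g(z,\omega)]$. The claim follows from $E\le\mathrm{CVaR}_\alpha\le\beta E$. $\square$

**EXAMPLE 1.** A factor of order $\beta$ can occur for the EV solution even when $f$ is a gradient. Let $S=[0,1]$ and $0<c<\alpha\beta$. Let $f\equiv1$ with probability $\alpha$, and $f\equiv-c$ otherwise. Then $G=g$ and $x^e=0$. The CVaR of the gap equals $c$ at $x^e$ and is at most $1$ at $z=1$.

To do better, we must give more weight to the scenarios in which $G(x,\omega)$ is large. However, $G$ is defined by a nonconcave maximization. We construct a computable substitute from the variational inequalities for the shifted mappings $f(\cdot)-\lambda f(x)$, $0<\lambda<1$. These need to be solved only on average, as in the accuracy certificates of [17] and the expected variational inequalities of [22]. The following standard estimate suffices.

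**LEMMA 2.** (see [23]) *Let $Z$ be compact and convex with diameter at most $D$, and let $z_1\in Z$. Put $z_{t+1}=\mathrm{Proj}_Z(z_t-\gamma e_t)$, where $\gamma=D/(K\sqrt T)$ and the $e_t$ are arbitrary vectors with $\|e_t\|\le K$. Then*
$$\frac1T\sum_{t=1}^T\langle e_t,z_t-z\rangle\le\frac{KD}{\sqrt T},\qquad\forall z\in Z.$$

*Proof.* Sum the inequalities $2\gamma\langle e_t,z_t-z\rangle\le\|z_t-z\|^2-\|z_{t+1}-z\|^2+\gamma^2K^2$. $\square$

Fix an integer $T\ge4$ and put $\eta=2LD/\sqrt T$, so that $\eta\le LD$. For $\theta\ge1$ let
$$\lambda_0=0,\qquad\lambda_j=\frac{1+\theta+\dots+\theta^{j-1}}{1+\theta+\dots+\theta^{k-1}}\quad(1\le j\le k),$$
and write $\lambda=\lambda_1$. Then
$$\lambda_{j+1}-\lambda_j=\theta(\lambda_j-\lambda_{j-1})\quad(1\le j<k),\qquad \lambda\le\theta^{1-k},\qquad\lambda(\theta^k-1)=\theta-1.\tag{9}$$

Given $x\in S$ and $\omega$, put $b(y)=\langle f(x),x-y\rangle$. For each $j=1,\dots,k-1$, run the iteration of Lemma 2 on $S$ for $k^2T$ steps, starting at $x$, with $e_t=f(z_t)-\lambda_jf(x)$ and $K=2L$. Let $b_j$ be the average of $b$ over these $k^2T$ iterates. Define
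$$\Phi_\theta(x,\omega)=\max\Big\{\eta,\ \sum_{j=1}^{k-1}(\lambda_j-\lambda_{j-1})b_j\Big\}.\tag{10}$$
This function is jointly measurable and takes values in $[\eta,LD]$. Computing it, together with $f(x,\omega)$, takes at most $k^3T$ evaluations of $f$.

**LEMMA 3.** *Assume (A$_m$). For $x,z\in S$ put*
$$H=G_m(z)+\eta,\qquad r=H+\langle f(x),x-z\rangle .\tag{11}$$
*Then, for every $\theta\ge1$,*
$$\Phi_\theta(x)\le r\tag{12}$$
*and*
$$G(x)\le(1-\lambda)H+\lambda r+\theta\,\Phi_\theta(x).\tag{13}$$

*Proof.* Let $Y_1,\dots,Y_{k-1}$ be independent random points, with $Y_j$ uniformly distributed over the iterates of the $j$th run. Put $Y_k=x$ and $b_k=0$. In this proof, $\mathbf E$ denotes the average over the $Y_j$. Lemma 2 gives
$$\mathbf E\langle f(Y_j),y-Y_j\rangle\ge\lambda_j\big(b_j-b(y)\big)-\frac\eta k,\qquad\forall y\in S,\tag{14}$$
for $j<k$. Since $\lambda_k=1$, this also holds for $j=k$. By independence,
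$$\mathbf E\langle f(Y_j),Y_i-Y_j\rangle\ge\lambda_j(b_j-b_i)-\frac\eta k,\qquad i\ne j.\tag{15}$$
Denote the sum in (10) by $\Sigma$. We insert the points $Y_j$ into (8) in two opposite orders.

First take $(y_1,\dots,y_{k+1})=(Y_k,Y_{k-1},\dots,Y_1,Y_1)$. Averaging and using (15), we get
$$G_m(z)\ge-b(z)+\sum_{j=1}^{k-1}\lambda_j(b_j-b_{j+1})-\eta=-b(z)+\Sigma-\eta .$$
Hence $\Sigma\le r$. Also $G_m(z)\ge G(z)\ge-b(z)$, so $\eta\le r$. This proves (12).

Next take $(y_1,\dots,y_{k+1})=(Y_1,\dots,Y_k,y)$, where $y$ attains the maximum defining $G(x)$. By (14), (15) and (9),
$$\begin{aligned}G_m(z)&\ge\lambda_1\big(b_1-b(z)\big)+\sum_{j=2}^k\lambda_j(b_j-b_{j-1})+G(x)-\eta\\&=-\lambda b(z)-\sum_{j=1}^{k-1}(\lambda_{j+1}-\lambda_j)b_j+G(x)-\eta\\&=-\lambda b(z)-\theta\Sigma+G(x)-\eta .\end{aligned}$$
Since $b(z)=r-H$ and $\Sigma\le\Phi_\theta(x)$, this gives (13). $\square$

**REMARK 1.** The quantity $r$ depends on the unknown optimal point $z$, and the EV formulation controls only its mean. Inequality (13) reduces its coefficient to at most $\theta^{1-k}$. The cost is $\theta$ times a quantity that can be observed, and whose tail can therefore be controlled.

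## 3. Approximation methods and their guarantees

Both methods are stochastic approximation schemes for a reweighted EV problem. They draw independent samples $\omega_1,\dots,\omega_T$, start at any $x_1\in S$, and compute
$$x_{t+1}=\mathrm{Proj}_S\Big(x_t-\frac{D}{\overline WL\sqrt T}\,W_t\,f(x_t,\omega_t)\Big),\qquad \bar x=\frac1T\sum_{t=1}^Tx_t,\tag{16}$$
with weights $0\le W_t\le\overline W$. By Lemma 2, along every sample path,
$$\frac1T\sum_{t=1}^TW_t\langle f(x_t,\omega_t),x_t-z\rangle\le\frac{\overline WLD}{\sqrt T},\qquad\forall z\in S.\tag{17}$$

For CVaR, take $\theta=\beta^{1/k}$, $\overline W=2\theta\beta$ and $u_1=0$. Put
$$\begin{gathered}\zeta_t=\beta\,\mathbf 1\{\Phi_\theta(x_t,\omega_t)>u_t\},\qquad W_t=\lambda\beta+\theta\zeta_t,\\ u_{t+1}=\mathrm{Proj}_{[0,2LD]}\Big(u_t-\frac{2LD}{\beta\sqrt T}(1-\zeta_t)\Big).\end{gathered}\tag{18}$$

**THEOREM 1.** *Assume (A$_m$), and let $0\le\alpha<1$ and $T\ge4$. The method (16), (18) uses at most $k^3T^2$ evaluations of $f$, and*
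$$\mathbb E\,\mathrm{CVaR}_\alpha\big(G(\bar x,\cdot)\big)\le\frac{2}{(1-\alpha)^{1/(m-2)}}\left(\min_{z\in S}\mathrm{CVaR}_\alpha\big(G_m(z,\cdot)\big)+\frac{4LD}{(1-\alpha)\sqrt T}\right).$$
*Here $G_m$ may be replaced by $g$. It may be replaced by $g_a$ if $a\ge0$ and every $f(\cdot,\omega)-aI$ is $m$-cyclically monotone.*

*Proof.* Fix $z\in S$ and let $H$ be as in (11). By Lemma 1, $0\le H\le2LD$. Put $R=\mathrm{CVaR}_\alpha(H)$, and let $u^*\in[0,2LD]$ attain the minimum in (2) for $H$.

Consider a deterministic pair $(x,u)$. Write
$$\Phi=\Phi_\theta(x,\omega),\qquad b=\langle f(x,\omega),x-z\rangle,\qquad\zeta=\beta\mathbf 1\{\Phi>u\},$$
so that $r=H+b$. From (13),
$$\mathrm{CVaR}_\alpha\big(G(x,\cdot)\big)\le(1-\lambda)R+\lambda\,\mathrm{CVaR}_\alpha(r)+\theta\,\mathrm{CVaR}_\alpha(\Phi).$$
Since $r\ge0$, we have $\mathrm{CVaR}_\alpha(r)\le\beta E[r]\le\beta R+\beta E[b]$. By (2), (12) and $0\le\zeta\le\beta$,
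$$\begin{aligned}\mathrm{CVaR}_\alpha(\Phi)&\le E[u+\zeta(\Phi-u)]\le E[u+\zeta(H+b-u)]\\&=E[u^*+\zeta(H-u^*)]+E[\zeta b+(1-\zeta)(u-u^*)]\\&\le R+E[\zeta b+(1-\zeta)(u-u^*)].\end{aligned}$$
Because $\beta=\theta^k$, (9) gives $1-\lambda+\lambda\beta+\theta=2\theta$. Therefore
$$\mathrm{CVaR}_\alpha\big(G(x,\cdot)\big)\le2\theta R+E\big[(\lambda\beta+\theta\zeta)b+\theta(1-\zeta)(u-u^*)\big].\tag{19}$$

The sample $\omega_t$ is independent of $(x_t,u_t)$, and the left side of (19) is convex in $x$. Applying (19) at $(x_t,u_t)$ and averaging, we obtain
$$\mathbb E\,\mathrm{CVaR}_\alpha\big(G(\bar x,\cdot)\big)\le2\theta R+\mathbb E\,\frac1T\sum_{t=1}^T\Big(W_t\langle f(x_t,\omega_t),x_t-z\rangle+\theta(1-\zeta_t)(u_t-u^*)\Big).$$
The first terms of the sum contribute at most $2\theta\beta LD/\sqrt T$ by (17). The second terms contribute at most the same amount by Lemma 2, since $|1-\zeta_t|\le\beta$. Finally,
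$$R=\mathrm{CVaR}_\alpha\big(G_m(z,\cdot)\big)+\eta,\qquad\eta\le2\beta LD/\sqrt T .$$
This proves the estimate. The last two assertions follow from Lemma 1. $\square$

For moments, the best value of $\theta$ depends on the scenario and on $z$, so we use a grid of values. Put
$$\begin{gathered}\Phi(x,\omega)=\max\big\{\Phi_{2^i}(x,\omega):0\le i\le\lceil\log_2T\rceil\big\},\\ W_t=\Phi(x_t,\omega_t)^{p-1},\qquad\overline W=(LD)^{p-1}.\end{gathered}\tag{20}$$

**THEOREM 2.** *Assume (A$_m$), and let $1\le p\le m-2$ and $T\ge4$. The method (16), (20) uses at most $k^3T^2(2+\log_2T)$ evaluations of $f$, and*
$$\mathbb E\,\|G(\bar x,\cdot)\|_p\le4\min_{z\in S}\|G_m(z,\cdot)\|_p+11\,LD\,T^{-1/(2p)} .$$
*The function $G_m$ may be replaced as in Theorem 1.*

*Proof.* Fix $z\in S$. For any $x$ and $\omega$, (12) and Lemma 1 give $\eta\le\Phi\le r\le3LD$. Hence $\theta_*=(r/\Phi)^{1/k}$ lies in $[1,T]$. Choose a grid value $\theta$ with $\theta_*\le\theta\le2\theta_*$. By (9), $\lambda r\le\theta_*^{1-k}r=\theta_*\Phi$. Since $p\le k$, (13) gives
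$$G(x)\le H+3\Phi\,(r/\Phi)^{1/k}\le H+3\big(\Phi^{p-1}r\big)^{1/p}.\tag{21}$$

Now evaluate $G,H,\Phi,r$ at $(x,\omega)=(x_t,\omega_t)$, where $t$ is an independent uniform index in $\{1,\dots,T\}$. Let $\mathbb E$ include the average over $t$. Put $M=\mathbb E[\Phi^{p-1}r]$ and $\Delta=LD\,T^{-1/(2p)}$. Since $\Phi\le r$, we have $\mathbb E[\Phi^p]\le M$. By (17) and Hölder's inequality,
$$M\le\mathbb E[\Phi^{p-1}H]+\Delta^p\le M^{1-1/p}\|H\|_p+\Delta^p .$$
It follows that $M^{1/p}\le\|H\|_p+\Delta$. Indeed, this is clear if $M^{1/p}\le\Delta$, and otherwise we divide by $M^{1-1/p}$.

Convexity of $G$, the independence of $\omega_t$ and $x_t$, and (21) now give
$$\mathbb E\,\|G(\bar x,\cdot)\|_p\le\big(\mathbb E[G(x_t,\omega_t)^p]\big)^{1/p}\le\|H\|_p+3M^{1/p}\le4\|G_m(z,\cdot)\|_p+4\eta+3\Delta .$$
Since $\eta\le2\Delta$, the proof is complete. $\square$

**REMARK 2.** The sample average results in [6, 15] describe the limits of global solutions or of stationary points of the sampled problems. Theorems 1 and 2 give global guarantees for explicit iterations. They need neither differentiability nor Lipschitz continuity of $f$, and the objective of (3) need not be convex.

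## 4. Optimality of the methods

In this section a method may know the distribution of $\omega$ and may perform unlimited computation. A *query* at $x\in S$ returns the values and all derivatives of $f(\cdot,\omega)$ at $x$, for all scenarios.

We call the left side of (4) the *cyclic sum* of $F$. It is linear in $F$, and it is nonpositive when $F$ is the gradient of a convex function. For a real quantity defined at the points of a cycle, $\operatorname{osc}$ denotes its maximum minus its minimum.

The construction uses the derivative of a logarithmic barrier, multiplied by a variable coefficient. The next lemma estimates its cyclic sums. Its first part is a variant of Kober's bound [13] on the difference between the arithmetic and geometric means.

**LEMMA 4.** *Let $s_l>0$ and $\rho_l\ge0$ for $0\le l<m$, and let $s_m=s_0$. Then*
$$\sum_{l=0}^{m-1}\rho_l^2\Big(1-\frac{s_{l+1}}{s_l}\Big)\le4m(\operatorname{osc}\rho)^2,\qquad\sum_{l=0}^{m-1}\Big(1-\frac{s_{l+1}}{s_l}\Big)\le-\frac{(\operatorname{osc}\log s)^2}{2m^2}.$$

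*Proof.* Put $a_l=1-\sqrt{s_{l+1}/s_l}$ and $\rho_*=\min_l\rho_l$. The inequality of the means gives $\sum_la_l\le0$. Hence the first sum satisfies
$$\sum_l\rho_l^2(2a_l-a_l^2)\le\sum_l\big(2(\rho_l^2-\rho_*^2)a_l-\rho_l^2a_l^2\big)\le\sum_l\big(4(\operatorname{osc}\rho)\rho_l|a_l|-\rho_l^2a_l^2\big).$$
Each term on the right is at most $4(\operatorname{osc}\rho)^2$.

Put $h_l=\log(s_{l+1}/s_l)$. Since $\sum_lh_l=0$, the second sum equals $-\sum_l(e^{h_l}-1-h_l)$, and each bracket is nonnegative. Some $h_l$ is at least $(\operatorname{osc}\log s)/m$, and the corresponding bracket is at least $h_l^2/2$. $\square$

**THEOREM 3.** *Let $m\ge3$, $\theta\ge4$ and $N=\lceil32\theta^{m-2}\rceil$. There is a constant $C=C(m,\theta)$ with the following property. For every $d\ge1$, there are a polytope $S\subset\mathbb R^{N+2d}$ of diameter at most $C\sqrt d$ and a finite family of SVIPs on $S$, each with $N+1$ equally likely scenarios, such that:*

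*(i) every scenario mapping is $C^\infty$ and, on $S$, is $m$-cyclically monotone, bounded by $C$ and $C$-Lipschitz;*

*(ii) every instance has a point $z\in S$ with $\max_\omega g(z,\omega)\le8m$;*

*(iii) for every randomized method that makes at most $e^{d/8}/8$ queries, there is an instance on which its output $\hat x\in S$ satisfies $\max_\omega G(\hat x,\omega)\ge\theta/(16m)$ with probability at least $1/2$.*

*Proof.* **Step 1: the instances.** Put
$$A=\frac{\theta-2}m,\qquad B=2\theta^k,\qquad\delta=\frac1{64m^2},$$
and fix a number $\Lambda\ge32m^4AB$, independent of $d$. Write $x=(v,w,s)$ and let
$$S=\Big\{v\in\mathbb R^N_+:\sum_iv_i\le B\Big\}\times[-1,1]^d\times[1,e^\Lambda]^d .$$
Choose a nonincreasing $C^\infty$ function $\kappa$ with $\kappa=1$ on $(-\infty,1]$, $\kappa=0$ on $[2,\infty)$ and $|\kappa'|\le2$. Define
$$\phi(t)=\sum_{l=0}^{k-1}\int_{t/\theta^l}^\infty\kappa(u)\,du,\qquad\chi(t)=\int_{-\infty}^t(1-\kappa(u))\,du,\qquad q_i(x)=\frac{v_i^2}{2B^2}+\frac{\|w\|^2}{2d}.$$
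These functions are convex. We have $0\le\phi\le2k$ on $[0,\infty)$ and
$$\phi'(t)=-\sum_{l=0}^{k-1}\theta^{-l}\kappa(t/\theta^l).$$

An instance is indexed by a sign vector $\xi\in\{-1,1\}^d$ and an index $j\in\{1,\dots,N\}$. Put
$$\bar w=\frac1d\sum_{\nu=1}^d\xi_\nu w_\nu,\qquad\bar s=\frac1d\sum_{\nu=1}^d\xi_\nu\Big(\frac{2\log s_\nu}\Lambda-1\Big),\qquad\tau=1-\kappa(2\bar s).$$
For $i\in\{1,\dots,N\}\setminus\{j\}$ let
$$\psi_i=\phi(v_i)+\chi\big((2k+2)(2\bar w-1)-\phi(v_i)\big),\qquad\rho_i=\kappa(2v_i/B)\,\kappa(2\bar w).$$
For the index $j$ let
$$\psi_j=\phi(v_j),\qquad\rho_j=\kappa(2v_j/B).$$
Each $\psi_i$ is convex in $x$, because $(t,t')\mapsto t+\chi(t'-t)$ is convex and nondecreasing in both arguments.

Write $s^{-1}=(1/s_1,\dots,1/s_d)$, and let $e_j$ be the $j$th unit vector of $\mathbb R^N$. Define
$$U_i(x)=\Big(0,\,0,\,-\frac{\delta\rho_i^2}{d}\,s^{-1}\Big),\qquad V(x)=\big(-A\,\tau\,\kappa(2v_j)\,e_j,\ 0,\ 0\big).$$
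The scenarios are $0,1,\dots,N$, with
$$f(x,0)=(0,0,\mathbf 1/d),\qquad f(x,i)=\nabla\psi_i+\nabla q_i+U_i+\mathbf 1\{i=j\}\,V\quad(1\le i\le N).\tag{22}$$
The term $V$ creates a large dual gap in scenario $j$ that can be detected only where $\bar s>1/2$. The terms containing $\bar w$ create a point with small primal gaps that can be found only where $\bar w>1/2$.

All these mappings are smooth near $S$. On $S$, the quantities $\bar w$, $\bar s$, $\xi/d$, $w/d$ and $s^{-1}/d$ are bounded and Lipschitz uniformly in $d$. This gives the constant $C$.

**Step 2: cyclic monotonicity.** Scenario $0$ is constant. For the other scenarios, fix a cycle $x^0,\dots,x^{m-1}$ in $S$ and denote cyclic sums by $\mathcal C(\cdot)$.

Along a cycle, the squared increments of a real quantity add up to at least $4\operatorname{osc}^2/m$. Also, an increment of $\bar w$ is at most $d^{-1/2}$ times the norm of the increment of $w$. Hence
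$$\mathcal C(\nabla q_i)\le-\frac2mX_i,\qquad\text{where }X_i=\frac{(\operatorname{osc}v_i)^2}{B^2}+(\operatorname{osc}\bar w)^2.\tag{23}$$
We have $\operatorname{osc}\rho_i\le4(\operatorname{osc}v_i)/B+4\operatorname{osc}\bar w$, so $(\operatorname{osc}\rho_i)^2\le32X_i$. The first part of Lemma 4, applied to each coordinate of $s$, gives $\mathcal C(U_i)\le128m\delta X_i=2X_i/m$. Thus
$$\mathcal C(\nabla q_i+U_i)\le0,\qquad1\le i\le N.\tag{24}$$
Since $\mathcal C(\nabla\psi_i)\le0$, this settles every scenario $i\ne j$.

For scenario $j$, let $t_l$ and $\tau_l$ be the values of $v_j$ and $\tau$ at $x^l$. Then
$$\mathcal C(V)=A\sum_{l=0}^{m-1}\tau_l\,\kappa(2t_l)(t_l-t_{l+1}).\tag{25}$$

*Case 1: $t_l\le\theta^k$ for all $l$.* Then $\rho_j=1$ along the cycle. Put
$$Z=\Big(\frac1d\sum_{\nu=1}^d(\operatorname{osc}\log s_\nu)^2\Big)^{1/2}.$$
The second part of Lemma 4 gives $\mathcal C(U_j)\le-Z^2/(128m^4)$. Moreover, $\operatorname{osc}\tau\le4\operatorname{osc}\bar s\le8Z/\Lambda$.

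The function $t\mapsto-\kappa(2t)$ is nondecreasing, so $\sum_l\kappa(2t_l)(t_l-t_{l+1})\le0$. Replacing each $\tau_l$ by $\tau_l-\min_i\tau_i$ therefore does not decrease (25), and
$$\mathcal C(V)\le mA(\operatorname{osc}\tau)(\operatorname{osc}t)\le\frac{Z\operatorname{osc}t}{4m^3B}\le\frac{2(\operatorname{osc}t)^2}{mB^2}+\frac{Z^2}{128m^4}.$$
Together with (23), this shows that $\mathcal C(\nabla q_j+U_j+V)\le0$. Hence $\mathcal C(f(\cdot,j))\le0$.

*Case 2: some $t_l$ exceeds $\theta^k$.* By (24), it suffices to prove $\mathcal C(\nabla\psi_j+V)\le0$. A summand of (25) can be positive only if $0\le t_{l+1}<t_l<1$. Consequently
$$\mathcal C(V)\le mA=\theta-2,$$
and there is nothing to prove if no summand is positive.

Otherwise, shift the labels so that $t_{m-1}<1$ and $t_0<1$. A point with $t_l>\theta^k$ then has its index in $\{1,\dots,m-2\}=\{1,\dots,k\}$. By considering the first index $i$ with $t_i>\theta^i$, we find $l\in\{0,\dots,k-1\}$ such that
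$$t_l\le\theta^l,\qquad t_{l+1}>\theta^{l+1}.$$
Now
$$\mathcal C(\nabla\psi_j)=-\sum_{i=0}^{m-1}\int_{t_i}^{t_{i+1}}\big(\phi'(t)-\phi'(t_i)\big)\,dt,$$
and every integral is nonnegative by convexity. For $i=l$, the integrand is nonnegative and is at least $\theta^{-l}$ on $[2\theta^l,\theta^{l+1}]$. Thus $\mathcal C(\nabla\psi_j)\le-(\theta-2)$. This proves (i).

**Step 3: a point with small primal gaps.** Let $z=(Be_j,\xi,\mathbf 1)$. At $z$ we have $\bar w=1$, $V=0$ and $\rho_i=0$ for all $i$. For $i\notin\{0,j\}$, the argument of $\chi$ is at least $2$, so $\chi'=1$ there. It follows that
$$f(z,i)=\big(0,\,(4k+5)\xi/d,\,0\big)\quad(i\notin\{0,j\}),\qquad f(z,j)=\big(e_j/B,\ \xi/d,\ 0\big).$$
Therefore $g(z,i)=8k+10\le8m$ for $i\notin\{0,j\}$, while $g(z,j)=3$ and $g(z,0)=0$. This proves (ii).

**Step 4: points with a large dual gap.** Let $x=(v,w,s)\in S$ satisfy $v_j\le1/4$. Define $s^\xi_\nu=e^\Lambda$ if $\xi_\nu=1$ and $s^\xi_\nu=1$ otherwise, and put $y=(e_j/2,0,s^\xi)\in S$.

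At $y$ we have $\tau=\rho_j=1$. The $v_j$-component of $f(y,j)$ is $\phi'(1/2)+1/(2B^2)-A\le-A$, and its other $v$- and $w$-components vanish. Hence
$$G(x,j)\ge\langle f(y,j),x-y\rangle\ge\frac A4-\frac\delta d\sum_{\nu}\Big(\frac{s_\nu}{s^\xi_\nu}-1\Big)\ge\frac A4-\frac1d\sum_\nu(s_\nu-1).$$
The last average equals $G(x,0)$. Since $\theta\ge4$, we conclude that
$$v_j\le\frac14\quad\Longrightarrow\quad\max_\omega G(x,\omega)\ge\frac A8\ge\frac\theta{16m}.\tag{26}$$

**Step 5: the queries.** We use the usual argument with a random hidden direction (cf. [18]). Define a reference instance by keeping scenario $0$ and taking $\psi_i=\phi(v_i)$ and $\rho_i=\kappa(2v_i/B)$ for all $i$, and $V=0$. It depends on neither $\xi$ nor $j$. The instance $(\xi,j)$ coincides with it on the open set where $\bar w<1/2$ and $\bar s<1/2$.

Choose $\xi$ and $j$ independently and uniformly. At a fixed point of $S$, each of $\bar w$ and $\bar s$ is an average of $d$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, the point lies outside the open set above with probability at most $2e^{-d/8}$.

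Fix the internal randomness of the method and run it on the reference instance. With probability at least $3/4$, all its queries lie in that open set. In this event its run on $(\xi,j)$ is identical and has the same output.

The reference output does not depend on $j$, and at most $4B\le N/4$ of its $v$-coordinates exceed $1/4$. Hence the output on $(\xi,j)$ satisfies $v_j\le1/4$ with probability at least $1/2$. Averaging over the internal randomness, we find one instance for which this probability is at least $1/2$. Now (iii) follows from (26). $\square$

**THEOREM 4.** *For every $m\ge3$, $0\le\alpha<1$ and $p\ge1$, the relations (6) and (7) hold.*

*Proof.* The upper bounds follow from Theorems 1 and 2.

Suppose that $c$ is attainable, and fix $\theta\ge4$ and $\varepsilon>0$. On the instances of Theorem 3, the method makes a number of queries that is polynomial in $d$. Part (iii) therefore applies for large $d$, and gives an instance with
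$$\mathbb E\max_\omega G(\hat x,\omega)\ge\frac\theta{32m},\qquad\min_{z\in S}\mathcal R\big(g(z,\cdot)\big)\le8m.\tag{27}$$
Note that $N+1\le34\theta^k$.

For $\mathcal R=\|\cdot\|_p$, we have $\|X\|_p\ge(N+1)^{-1/p}\max X$ when $X\ge0$. Using (27) and letting $\varepsilon\to0$, we get
$$c\ge\frac{\theta^{1-k/p}}{256\cdot34^{1/p}\,m^2}.$$
If $p>k$, the right side tends to infinity with $\theta$. This proves (7).

For $\mathcal R=\mathrm{CVaR}_\alpha$, take $\theta=(\beta/34)^{1/k}$, so that $\theta\ge\beta^{1/k}/34$. Suppose first that $\theta\ge4$. Each scenario then has probability at least $1-\alpha$, so CVaR equals the maximum. From (27),
$$c\ge\frac{\theta}{256m^2}\ge\frac{\beta^{1/k}}{8704\,m^2}.$$
If $\theta<4$, the left side of (6) is less than $1$. But $c\ge1$ always holds: for the two equally likely mappings $f\equiv\pm1$ on $[0,1]$, we have $G=g$ and the optimal risk is positive. This proves (6). $\square$

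**REMARK 3.** For $\sigma\ge1$, every $3$-cyclically monotone mapping is $\sigma$-angle-bounded. Proposition 1 and Theorem 4 therefore show that, on the class of $\sigma$-angle-bounded mappings, the ratio of the EV solution is optimal up to a factor $O(\sigma)$, simultaneously for all $\alpha$.

**REMARK 4.** The lower bounds are unconditional, but they concern methods that access $f$ through queries in $S$. The constant $C(m,\theta)$ is very large, although it does not depend on $d$. Theorem 3 does not exclude better ratios under an additional bound on a condition number.

We now justify the use of two different gaps in (5).

**PROPOSITION 2.** *Let $m\ge3$, and let $\mathcal R$ be any $\mathrm{CVaR}_\alpha$ or $\|\cdot\|_p$. If (5) is written with $g$ on both sides, or with $G$ on both sides, then no finite ratio is attainable.*

*Proof.* Use the construction of Theorem 3 with $\theta=4$. Since $\mathcal R$ lies between the mean and the maximum, it is within the fixed factor $N+1$ of the maximum. It thus suffices to consider maxima.

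For $g$, count the output as one more query. By Step 5, for large $d$ there is an instance on which the output has $\bar w<1/2$ with probability at least $1/2$. Such an output has $v_i\le B/2$, and hence $\rho_i=1$, for some $i$. Testing the primal gap at $(v,w,e^\Lambda\mathbf 1)$ and using Jensen's inequality, we get
$$g(\hat x,i)\ge\frac\delta d\sum_\nu\Big(\frac{e^\Lambda}{s_\nu}-1\Big)\ge\delta\Big(\frac{e^\Lambda}{1+g(\hat x,0)}-1\Big).$$
So $\max_\omega g(\hat x,\omega)$ is arbitrarily large when $\Lambda$ is large, whereas $\max_\omega g(z,\omega)\le8m$.

For $G$, replace every $\rho_i$ by $1$, also in the reference instance. The argument of Case 1 now applies to all cycles, and it uses only $\Lambda\ge32m^4AB$. Thus $A>0$ may be chosen arbitrarily. For $y\in S$ we have
$$\langle U_i(y),z-y\rangle\le\delta,\qquad\langle V(y),z-y\rangle\le0 .$$
The mapping $\nabla\psi_i+\nabla q_i$ is monotone, and its primal gap at $z$ is at most $8m$ by Step 3. Hence $\max_\omega G(z,\omega)\le8m+1$. Steps 4 and 5 still give $\max_\omega G(\hat x,\omega)\ge A/8$ with probability at least $1/2$ on some instance. Let $A\to\infty$. $\square$

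## 5. An application

Equilibrium models often combine congestion costs, which have a potential, with interactions between classes, which do not. The relative size of the two parts gives an order of cyclic monotonicity.

**PROPOSITION 3.** *Let $F=\nabla\psi+h$, where $\psi$ is differentiable and $\mu$-strongly convex on $S$, and $h$ is $\ell$-Lipschitz on $S$. If $a\ge0$ and $\ell\le(\mu-a)\sin(\pi/m)$, then $F-aI$ is $m$-cyclically monotone.*

*Proof.* For a cycle, put $Q=\sum_l\|x^{l+1}-x^l\|^2$. The cyclic sum of $\nabla\psi-aI$ is at most $-(\mu-a)Q/2$. Let $\bar h$ be the mean of the vectors $h(x^l)$. The discrete Wirtinger inequality [9] states that
$$4\sin^2(\pi/m)\sum_l\|h(x^l)-\bar h\|^2\le\sum_l\|h(x^{l+1})-h(x^l)\|^2 ,$$
and the right side is at most $\ell^2Q$. Subtracting $\bar h$ from $h$ does not change its cyclic sum. By the Cauchy–Schwarz inequality, that sum is at most $\ell Q/(2\sin(\pi/m))\le(\mu-a)Q/2$. $\square$

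**EXAMPLE 2.** Consider the migration equilibrium model [16] with two classes and two locations. Let $x_1,x_2$ be the populations of the two classes at the first location, and $x_3,x_4$ those at the second. As in [15, Example 2], take
$$S=\{x\in\mathbb R^4_+:\ x_1+x_3=2,\ x_2+x_4=8\}.$$
Let the negative utilities be
$$f_i(x,\omega)=x_i+c_i(x_i,\omega)\quad(i=1,3,4),\qquad f_2(x,\omega)=x_2+c_2(x_2,\omega)+q(x_1,\omega).$$
Assume that the congestion terms $c_i$ are continuous and nondecreasing, and that the interaction $q$ is nondecreasing and $\frac12$-Lipschitz. Assume also that all terms are measurable in $\omega$ and uniformly bounded on $S$. After truncation of its lognormal coefficient, the example in [15] has this form, with affine $c_i$ and $q(x_1,\omega)=x_1/2$.

We have $f=\nabla\psi+h$, where
$$\psi=\frac12\|x\|^2+\frac14x_1x_2+\sum_{i=1}^4\int_0^{x_i}c_i(t,\omega)\,dt,\qquad h=\Big(-\frac{x_2}4,\ q(x_1,\omega)-\frac{x_1}4,\ 0,\ 0\Big).$$
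Here $\mu=3/4$ and $\ell=1/4$, however steep the congestion terms are.

Since $\sin(\pi/9)>1/3$, the mapping $f$ is $9$-cyclically monotone. At $\alpha=0.99$, Theorem 1 gives the ratio $2\cdot100^{1/7}<3.9$, whereas Proposition 1 gives $100$ for the EV solution. Theorem 2 gives the ratio $4$ for each $p\in[1,7]$.

Since $\sin(\pi/6)=1/2$, the mapping $f-\frac14I$ is $6$-cyclically monotone. At $\alpha=0.99$, Theorem 1 with $m=6$ therefore bounds the expected CVaR of the dual gap at $\bar x$ by $2\cdot100^{1/4}<6.4$ times the global optimal value of (3) with $a=1/4$, plus an error of order $T^{-1/2}$.
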